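# Universal Estimation of Jointly Sparse and Low-Rank Millimeter Wave Channels with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of beam pairs needed to estimate a millimeter wave (mmWave) channel whose $N\times N$ beam space matrix has rank at most $r$ and at most $k$ nonzero rows and columns. For a fixed channel, Li, Fang, Li and Wang proposed matrix completion followed by sparse recovery. We ask for one training sequence that serves all such channels. Their scheme then needs $k^2$ measurements, whatever the codebooks and sampling pattern. The best noise-robust polynomial-time methods known to us use $O(rk\ell)$ measurements, where $\ell=\log(eN/k)$. We show that this product can be replaced by nearly a sum. Assume that beams can be chosen freely in beam space under an average power constraint, and that a noise bound is known. Then, for every fixed $\epsilon>0$, $O(k(r+\ell^{1+\epsilon}))$ nonadaptive beam pairs allow polynomial-time recovery of all these channels with bounded noise amplification. Every scheme with bounded amplification needs $\Omega(k(r+\ell))$ measurements, so the result is optimal up to a constant when $r\ge\ell^{1+\epsilon}$.

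## I. Introduction

Millimeter wave links rely on large antenna arrays to overcome path loss [2]. With one radio frequency chain at each end, a pilot reveals only one scalar function of the channel matrix, so training is costly. Hierarchical beam search shortens it but requires feedback [3]. Compressed sensing shortens it by using the small number of propagation paths [4].

Measured channels consist of clusters of paths with noticeable angular spreads [5]. Li, Fang, Li and Wang [1] observed that $L$ separable clusters, each occupying $p$ angular bins at either end, give a beam space matrix of rank at most $r=L$ with at most $k=pL$ nonzero rows and columns. Their estimator first completes a low-rank sketch of this matrix and then performs sparse recovery. They summarize its sample complexity as approximately $O(pL^2)$, that is, $O(kr)$. Their theorem has an additional factor $k^{1/4}$ and several logarithms, and it concerns a channel fixed before the training is drawn.

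Related two-stage methods recover all such matrices from $O(rk\ell)$ measurements, where $N$ is the number of angular bins and $\ell=\log(eN/k)$ [6], [7]. Foucart, Gribonval, Jacques and Rauhut [7] ask for the least number of measurements that permits efficient and robust recovery, and put forward $rk\ell$ as its order.

In this paper, we determine up to a small gap how far these bounds can be improved when one training sequence must serve every channel. Throughout, angles lie on a grid, beams may be prescribed in beam space under a power constraint, and a noise bound is known.

- The scheme of [1] needs $k^2=p^2L^2$ measurements, for any codebooks and sampling pattern.
- Repeating a low-rank stage and a sparse stage on sketches of growing size needs only $O(k(r+\ell^{1+\epsilon}))$ measurements, with a polynomial-time decoder and bounded noise amplification. The constants depend only on $\epsilon$.
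- Bounded amplification on all jointly sparse and low-rank matrices requires $\Omega(k(r+\ell))$ measurements.

The second statement is the main result. It rests on the fact that a sketch too short for sparse recovery still determines the channel up to an error of small rank, and that an estimate of this quality can be computed efficiently.

Section II gives the system model and reviews earlier work. Section III defines the channel class. Section IV presents and analyzes the scheme, Section V gives the general lower bound, and Section VI concludes.

## II. System Model and Prior Work

At time $t$, a beamformer $f(t)$ and a combiner $z(t)$ produce the observation $z^H(t)Hf(t)+w_t$. Write $H=A_{\rm BS}XA_{\rm MS}^H$, where the dictionaries contain the steering vectors of an angular grid and $X\in\mathbb C^{N\times N}$. With the effective beams $a_t=A_{\rm BS}^Hz(t)$ and $b_t=A_{\rm MS}^Hf(t)$, the data are
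$$y_t=a_t^HXb_t+w_t,\qquad t=1,\dots,T. \tag{1}$$
We assume that the effective beams can be prescribed, as is the case for unitary dictionaries. The analysis in [1] also prescribes them, by taking them to be Gaussian. We impose the average power of unit-modulus beams:
$$\sum_{t=1}^T\|a_t\|^2\|b_t\|^2\le TN^2. \tag{2}$$

In [1], the beams come from two codebooks, represented by matrices $A$ and $B$. The noiseless data are the entries of the sketch $Y=AXB^T$ on a set $\Omega$, and the estimator is
$$\hat Y=\arg\min\{\|Z\|_*: Z_\Omega=Y_\Omega\},\qquad
\hat X=\arg\min\{\|X'\|_1: AX'B^T=\hat Y\}. \tag{3}$$
Theorem 1 of [1] uses codebooks of size $n\asymp k\ell$ and $T\asymp n^{5/4}r\log n$ samples. Order-optimal completion bounds for a fixed incoherent matrix [8] remove the exponent $5/4$, but not the product $rk\ell$.

The same product appears in the nested designs of Bahmani and Romberg [6] and in [7, Theorem 3], which extends to rank-one measurements [7, Remark 4]. These are the closest results to ours. For unstructured measurements, a sum of the $\ell_1$ and nuclear norms has no advantage in order over the better of the two [9]. Tighter convex penalties have no known efficient solver [10], [11], and the guarantees for sparse power factorization need additional assumptions on the signal [12]. Without noise, a Vandermonde sketch with $2k$ rows can be combined with the algebraic decoder of [13] to use $O(kr)$ measurements. Theorem 3 shows that such a design amplifies noise by a power of $N/k$.

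## III. Channel Model with Angular Spreads

The clustered model of [1] is
$$X=\sum_{l=1}^L\alpha_l\beta_l^T, \tag{4}$$
where each $\alpha_l$ and $\beta_l$ has at most $p$ nonzero entries. For $1\le r\le k\le N$, let $\mathcal S(k,r)$ be the set of matrices of rank at most $r$ with at most $k$ nonzero rows and at most $k$ nonzero columns. The analysis of the two-stage scheme in [1] uses only that (4) belongs to $\mathcal S(pL,L)$. We work with this class and put
$$\ell=\log(eN/k),\qquad \mu=\min\{r,\ell\}.$$

A training sequence and a decoder are called **$\Lambda$-stable** if the estimate computed from $(y,\eta)$ satisfies
$$\|\hat X-X\|_F\le\Lambda\eta$$
for every $\eta\ge0$, every $X\in\mathcal S(k,r)$ and every noise vector with $\|w\|\le\eta\sqrt T$. In particular, all channels are recovered exactly when $\eta=0$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $A_U$ for the columns of $A$ indexed by $U$. Let $\tau_q(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $q$. Then
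$$\tau_{q+q'}(M+M')\le\tau_q(M)+\tau_{q'}(M'),\qquad \tau_q(PMQ)\le\|P\|\,\tau_q(M)\,\|Q\|. \tag{5}$$
Finally, $M^\#$ is the pseudoinverse taken after all singular values of $M$ below $1/2$ are set to zero. Thus $\|M^\#\|\le2$.

## IV. Multi-Round Compressed Sensing Scheme

We first show that no choice of codebooks makes (3) economical for all channels at once. This does not contradict a guarantee for one fixed channel.

**Theorem 1.** *Let $k=pL\le N$, and let $A$, $B$ and $\Omega$ be arbitrary. Suppose that (3) recovers every channel (4) in which each factor is supported within $p$ consecutive bins. Then $|\Omega|\ge p^2L^2$.*

*Proof.* Success forces $\hat Y=AXB^T$, and it forces $AXB^T\ne0$ for each nonzero channel. If $u\neq0$ is supported on the first $k$ bins, then $ue_s^T$ and $e_su^T$ are channels of the stated form. Hence $Au\ne0$ and $Bu\ne0$. In particular, $A$ has at least $k$ nonzero rows.

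Let $A_{is}\neq0$, and suppose that fewer than $k$ entries in row $i$ of the sketch are observed. Choose $u\ne0$ on the first $k$ bins so that $Bu$ vanishes at those positions, and take $X=e_su^T$. Row $i$ of $Y$ is nonzero, but all its observed entries vanish. Setting this row to zero preserves the data, increases no singular value, and reduces the Frobenius norm. It therefore strictly reduces the nuclear norm, so $\hat Y\neq Y$. Thus at least $k$ rows each contain at least $k$ samples. ∎

### A. Proposed Scheme

The scheme has rounds $j=0,\dots,J$. The first round recovers a short sketch of rank $r$. Each later round uses a longer sketch, but only has to recover a correction of small rank. Only the decoding is sequential: all beams are fixed in advance.

We use real effective beams. The real and imaginary parts of $X$ are then measured separately, and each lies in $\mathcal S(k,\min\{2r,k\})$. This changes only constants, so in the rest of this section and in the appendices $X$ is real.

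Let $C_1$ be a large absolute constant, and let $C_2$ be large compared with $C_1$. Set
$$\rho_j=\lceil\mu^{1-j/J}\rceil-1,\qquad m_j=\lceil C_1k\ell\,\mu^{j/J-1}\rceil .$$
Note that $\rho_J=0$. We use one of two patterns $\Omega\subset\{1,\dots,n\}^2$, and write $T_0=nd$.

- **Diagonal pattern.** Take $n=\lceil C_2k(r+\ell\mu^{1/J})\rceil$, $d=1$ and $\Omega=\{(i,i):i\le n\}$.
- **Random pattern**, for $J=1$ and $r\ge\ell\log(eN)$. Take $n=\lceil C_2k\ell\rceil$ and $d=\lceil C_2r/\ell\rceil$, and include each pair independently with probability $d/n$.

For round $j$, draw $m_j\times N$ matrices $A_j,B_j$ with $\mathcal N(0,1/m_j)$ entries and $n\times m_j$ matrices $G_j,G_j'$ with $\mathcal N(0,1)$ entries, all independently. The two codebooks are the rows of $G_jA_j$ and of $G_j'B_j$. Sounding the pairs in $\Omega$ gives
$$y^{(j)}=\mathcal R_j(A_jXB_j^T)+w^{(j)},\qquad \mathcal R_j(Z)=(G_jZG_j'^T)_\Omega .$$

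The sparse stage uses the following routine.

> **Algorithm 1: Support pursuit.** Given $(A,M,\rho,\delta)$, set counters $c_1=\dots=c_N=0$.
>
> 1. Let $I=\{i:c_i\ge1\}$. Project the columns of $M$ onto the orthogonal complement of the range of $A_I$, obtaining $R$. If $\tau_\rho(R)\le10\delta$, return $I$.
> 2. Form $\tilde R$ by lowering every singular value of $R$ that exceeds $\sigma_{\rho+1}(R)$ to that value. Put $s_i=\|\tilde R^TAe_i\|^2/\|\tilde R\|_F^2$.
> 3. For every $i$ with $s_i\ge1/(25k)$, add $s_i/4$ to $c_i$. Go to step 1.

> **Algorithm 2: Multi-round recovery.** Set $\hat X_{-1}=0$. For $j=0,\dots,J$, put $\varepsilon_j=2(J+1)10^{6j}\eta$ and do the following.
>
> 1. Solve
> $$\min_Z\ \|Z-A_j\hat X_{j-1}B_j^T\|_*\quad\text{s.t.}\quad\|\mathcal R_j(Z)-y^{(j)}\|_1\le T_0\varepsilon_j. \tag{6}$$
> Let $\hat Y$ be a best rank-$r$ approximation of a solution.
> 2. Run Algorithm 1 on $(A_j,\hat Y,\rho_j,66\varepsilon_j)$ and on $(B_j,\hat Y^T,\rho_j,66\varepsilon_j)$, obtaining $I$ and $I'$. With $A=A_j$ and $B=B_j$, let $\hat X_j$ equal
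> $$A_I^\#\,\hat Y\,(B_{I'}^\#)^T \tag{7}$$
> on $I\times I'$, and zero elsewhere.
>
> Output $\hat X_J$.

Algorithm 1 descends from the rank-aware pursuits of Davies and Eldar [14]. Blanchard and Davies [15] showed that such pursuits reduce the logarithmic factor for a fixed signal in general position. Here we need a guarantee for all signals and all bounded noise, and we obtain it by allowing an error of small rank. The counters implement a charging argument of the kind used for covering problems [16].

### B. Theoretical Results

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $1\le r\le k\le N$.*

*(a) For every integer $1\le J\le\ell$, there is a training sequence satisfying (2), of length*
$$T\le CJk\,\bigl(r+\ell\mu^{1/J}\bigr), \tag{8}$$
*for which Algorithm 2 is $C^J$-stable.*

*(b) If $r\ge\ell\log(eN)$, there is a training sequence satisfying (2), of length $T\le Ckr$, that uses at most $Ck\ell$ distinct beams at each end and for which Algorithm 2 is $C$-stable.*

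*In both cases the random construction above, with the beams scaled by an absolute constant, succeeds with probability at least $3/4$. The decoder solves $O(J)$ semidefinite programs and computes $O(Jk)$ singular value decompositions and matrix products, all of size polynomial in $N$.*

*Proof.* We state three lemmas, identify an event on which the design is good, and then follow the error through the rounds.

Put $\kappa=161k$. For an integer $\rho\ge0$, call $A$ **$\rho$-isometric** if, for every $U$ with $|U|\le\kappa$, one can write $A_U=\bar A_U+D_U$ with
$$\tfrac12\|x\|\le\|\bar A_Ux\|\le\tfrac32\|x\|\ \ \text{for all }x,\qquad
\max\{\operatorname{rank}D_U,\|D_U\|_F^2\}\le\frac{\rho+1}{100}. \tag{9}$$
In particular $\operatorname{rank}D_U\le\rho$, and $\rho=0$ gives an ordinary restricted isometry. The property is a metric analogue of a lossy rank condenser [17]. Allowing the defect $D_U$ divides the logarithmic cost by $\rho+1$.

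**Lemma 1.** *If $m\ge C_1k$ and $m(\rho+1)\ge C_1k\ell$, then an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries is $\rho$-isometric with probability at least $1-e^{-\kappa\ell}$.*

*Proof.* See Appendix A.

The next lemma serves the low-rank stage. For the diagonal pattern it is a version of the restricted uniform boundedness of Cai and Zhang [18].

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $G,G'$ be independent $n\times m$ standard Gaussian matrices with $m\le c_0n$, and put $\nu(Z)=\|(GZG'^T)_\Omega\|_1/T_0$. For the diagonal pattern, with probability at least $1-e^{-c_0n}$, every $Z\in\mathbb R^{m\times m}$ satisfies*
$$\tfrac18\|Z\|_F-C_0\sqrt{m/T_0}\,\|Z\|_*\le\nu(Z)\le5\|Z\|_F+C_0\sqrt{m/T_0}\,\|Z\|_*. \tag{10}$$
*For the random pattern with $C_0\log n\le d\le n$, the following holds with probability at least $0.99$ over $\Omega$: each row and column of $\Omega$ has at most $2d$ elements, and the same conclusion holds conditionally on $\Omega$.*

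*Proof.* See Appendix B.

The last lemma serves the sparse stage and is deterministic.

**Lemma 3.** *Let $A,B$ be $\rho$-isometric, let $X$ have at most $k$ nonzero rows and columns, and let $\|\hat Y-AXB^T\|_F\le\delta$. Algorithm 1 stops on $(A,\hat Y,\rho,\delta)$ and on $(B,\hat Y^T,\rho,\delta)$ within $160k$ updates, returning sets $I,I'$ of size at most $160k$. The matrix $\hat X$ given by (7) satisfies*
$$\tau_{16\rho}(X-\hat X)\le900\,\delta .$$

*Proof.* See Appendix C.

*The good event.* Use the diagonal pattern for (a) and the random pattern for (b). In both cases
$$n\ge C_2k\ell,\qquad T_0\ge C_2k(r+\ell\mu^{1/J}).$$
For (b) this uses $\ell^2\le r$. In that case also $d\le n$, because $r\le k$, and $d\ge C_2\log(eN)\ge C_0\log n$, because $k\ell\le N$.

Put $q_0=r$ and $q_j=16\rho_{j-1}$ for $j\ge1$. Since $\rho_j<\mu^{1-j/J}$,
$$m_0(q_0+2\rho_0)\le6C_1k\max\{r,\ell\},\qquad m_j(q_j+2\rho_j)\le36C_1k\ell\mu^{1/J}\quad(j\ge1). \tag{11}$$
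Let $\nu_j(Z)=\|\mathcal R_j(Z)\|_1/T_0$. We require three properties in each round, writing $A=A_j$ and $B=B_j$:

(i) $A$ and $B$ are $\rho_j$-isometric. We fix the decompositions (9).

(ii) $\nu_j(\Delta)\ge\|\Delta\|_F/16$ whenever $\|\Delta\|_*\le3\sqrt{q_j+2\rho_j}\,\|\Delta\|_F$.

(iii) $\nu_j(Z)\le6\|Z\|_F$ whenever $Z=\bar A_UE\bar B_{U'}^T$, with $|U|,|U'|\le\kappa$ and $\operatorname{rank}E\le2r$.

Lemma 1 gives (i). Lemma 2 with $m=m_j\le2C_1k\ell$, together with (11), gives (ii).

For (iii), condition on $A,B$ and fix $U,U'$. Choose $m_j\times\kappa$ matrices $P,Q$ with orthonormal columns whose ranges contain those of $\bar A_U$ and $\bar B_{U'}$. Then $G_jP$ and $G_j'Q$ are standard Gaussian. Lemma 2 with $m=\kappa$ gives the bound $(5+C_0\sqrt{2r\kappa/T_0})\|Z\|_F\le6\|Z\|_F$. There are at most $e^{\kappa\ell}$ sets of size at most $\kappa$, so a round fails with probability at most
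$$2e^{-\kappa\ell}+(1+e^{2\kappa\ell})e^{-c_0n}\le4e^{-\kappa\ell}.$$

There are at most $\ell+1$ rounds. In case (b), Lemma 2 is used in three dimensions, which excludes patterns of total probability at most $0.03$.

Given $\Omega$, the left side of (2) has mean $TN^2$, so it is at most $10TN^2$ with probability at least $0.9$. Dividing every $a_t$ by $\sqrt{10}$ then enforces (2). The decoder undoes this scaling, which multiplies $\eta$ by $\sqrt{10}$, and we ignore this constant below. All these events hold together with probability at least $3/4$. Moreover $T=(J+1)|\Omega|\le2(J+1)T_0$, and each end uses at most $(J+1)n$ beams. This gives the stated sizes.

*Error propagation.* Fix any channel and any admissible noise. Then
$$\|w^{(j)}\|_1/T_0\le T\eta/T_0\le\varepsilon_0 .$$
We prove by induction that $\hat X_j$ has rank at most $r$, has at most $160k$ nonzero rows and columns, and satisfies
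$$\tau_{16\rho_j}(X-\hat X_j)\le\gamma_j:=59400\,\varepsilon_j. \tag{12}$$

Put $\gamma_{-1}=0$ and $E=X-\hat X_{j-1}$. Then $E$ has rank at most $2r$, it is supported on a set $U\times U'$ with $|U|,|U'|\le\kappa$, and $\tau_{q_j}(E)\le\gamma_{j-1}$. This includes $j=0$. A singular value decomposition gives $E=E_0+E_1$, with both terms supported on $U\times U'$ and
$$\operatorname{rank}E_0\le q_j,\qquad \operatorname{rank}E_1\le2r,\qquad\|E_1\|_F\le\gamma_{j-1}.$$
Identify $E_1$ with its block on $U\times U'$, and write
$$AEB^T=Z_0+Z_1,\qquad Z_1=\bar A_UE_1\bar B_{U'}^T .$$
By (i), $\operatorname{rank}Z_0\le q_j+2\rho_j$ and $\|Z_1\|_F\le\frac94\gamma_{j-1}$. By (iii), $\nu_j(Z_1)\le14\gamma_{j-1}$. Since $14\gamma_{j-1}+\varepsilon_0\le\varepsilon_j$, the matrix $AXB^T-Z_1$ is feasible in (6), with objective value $\|Z_0\|_*$.

Write the solution of (6) as $AXB^T-Z_1+\Delta$. Then
$$\nu_j(\Delta)\le2\varepsilon_j,\qquad\|Z_0+\Delta\|_*\le\|Z_0\|_* .$$
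Let $h=\operatorname{rank}Z_0$, and let $\Delta^\perp$ be the compression of $\Delta$ to the orthogonal complements of the row and column spaces of $Z_0$. The subgradient inequality for the nuclear norm gives $\|\Delta^\perp\|_*\le\sqrt h\|\Delta\|_F$. The matrix $\Delta-\Delta^\perp$ has rank at most $2h$, so $\|\Delta\|_*\le3\sqrt h\|\Delta\|_F$. By (ii), $\|\Delta\|_F\le32\varepsilon_j$.

The solution is therefore within $33\varepsilon_j$ of $AXB^T$. This matrix has rank at most $r$, so truncation at most doubles the error:
$$\|\hat Y-AXB^T\|_F\le66\varepsilon_j .$$
Lemma 3 now gives (12) and the support bound, and (7) gives the rank bound.

Since $\rho_J=0$, (12) ends with $\|X-\hat X_J\|_F\le59400\,\varepsilon_J\le C^J\eta$. The operation count follows from Lemma 3. ∎

### C. Discussions

For fixed $\epsilon>0$, take $J=\min\{\lceil1/\epsilon\rceil,\lfloor\ell\rfloor\}$. Since $\mu^{1/\lfloor\ell\rfloor}\le2$, Theorem 2 gives bounded amplification with $T=O(k(r+\ell\mu^\epsilon))$. For the clustered model this implies
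$$T=O\!\left(pL^2+pL\log^{1+\epsilon}\frac{eN}{pL}\right).$$
The figure $O(pL^2)$ of [1] thus holds literally, for all channels at once and with noise, as soon as $L\ge\ell^{1+\epsilon}$.

The table compares the costs of recovering all of $\mathcal S(k,r)$ with bounded amplification.

| Scheme | Measurements |
|---|---|
| Completion, then $\ell_1$ minimization [1] | at least $k^2$ (Theorem 1) |
| One sketch, recovered as an arbitrary rank-$r$ matrix [6], [7] | $\Theta(rk\ell)$ (see Section V) |
| Algorithm 2 | $O(k(r+\ell\mu^\epsilon))$ (Theorem 2) |
| Any scheme | $\Omega(k(r+\ell))$ (Theorem 3) |

The last two rows agree when $r\ge\ell^{1+\epsilon}$ and when $\mu$ is bounded. In the remaining range we leave a gap. Taking $J\asymp\sqrt{\log2\mu}$ bounds both $T/(k(r+\ell))$ and the amplification by $\exp(O(\sqrt{\log2\mu}))$. Taking $J\asymp\log2\mu$ gives $T=O(k(r+\ell)\log2\mu)$, with amplification $(2\mu)^{O(1)}$.

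The optimality claims concern $\mathcal S(k,r)$. The smaller set (4) has only $2pL$ gains, and we do not claim that $pL^2$ is necessary for it. Our constants are large and have not been optimized.

### D. Extension to Phase-Only Beams

Suppose the dictionaries are unitary. Any beam $z$ is the average of two vectors whose entries all have modulus $\|z\|_\infty$. Each noiseless measurement is therefore the average of four measurements with constant-modulus beams. Exact recovery of all channels is thus possible with phase shifters alone and $4T$ pilots. With noise, this conversion costs the peak-to-average power ratios of the beams, so we do not claim bounded amplification for it.

## V. Lower Bounds

The following bound uses the standard volume argument from sparse recovery [19]. We include the proof because it also limits codebook and sketch sizes.

**Theorem 3.** *Any $\Lambda$-stable scheme satisfying (2), efficient or not, has $T\ge kr$. Moreover, the beams at each end span a space of dimension at least $ck\ell/\log(2+\Lambda)$, where $c>0$ is an absolute constant. In particular, $T$ is at least this large.*

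*Proof.* Let $\mathcal M$ be the linear map in (1). Applying stability to the midpoint of $\mathcal MX$ and $\mathcal MX'$ gives
$$\|X-X'\|_F\le\Lambda\|\mathcal M(X-X')\|/\sqrt T\qquad(X,X'\in\mathcal S(k,r)). \tag{13}$$
The matrices supported on a fixed $k\times r$ block form a subspace of $\mathcal S(k,r)$, so $T\ge kr$.

By (2), there is an index $s$ for which the map $\Phi u=\mathcal M(ue_s^T)/\sqrt T$ has $\|\Phi\|_F^2\le N$. Its rank $D$ is at most the dimension of the span of the $a_t$. By (13), $D\ge k$, which settles the case $N<16k$.

Let $N\ge16k$. There are at least $(N/4k)^{k/2}$ subsets of size $k$ with pairwise intersections smaller than $k/2$ [20, Lemma 10.12]. Their normalized indicator vectors are at mutual distance at least $1$. After a common random signed permutation, each satisfies $\mathbb E\|\Phi u\|^2\le1$. For some signed permutation, at least three quarters of them therefore satisfy $\|\Phi u\|\le2$.

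By (13), their images are $1/\Lambda$-separated in a space of real dimension $2D$. Comparing volumes gives
$$(1+4\Lambda)^{2D}\ge\tfrac34(N/4k)^{k/2},$$
which proves the claim for the $a_t$. The argument for the $b_t$ is the same. ∎

Thus Theorem 2(b) is optimal up to constants in the training length and in both codebook sizes.

Theorem 3 also explains the product in earlier work. Suppose that all measurements pass through one $m\times m$ sketch and that the first stage recovers every rank-$r$ matrix of that size. Bounded amplification forces $m=\Omega(k\ell)$, and the first stage then needs $T\ge rm=\Omega(rk\ell)$.

## VI. Conclusions

We considered training sequences that must serve every jointly sparse and low-rank channel. Completing the sketch first then costs $k^2$ measurements. With freely chosen effective beams and a known noise bound, a bounded number of low-rank and sparse rounds reduces the cost to $O(k(r+\ell^{1+\epsilon}))$, with polynomial-time decoding and bounded noise amplification. This is the optimal order when $r\ge\ell^{1+\epsilon}$. Whether an efficient decoder with bounded amplification can reach $O(k(r+\ell))$ for all $r$ remains open.

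## Appendix A: Proof of Lemma 1

We use two standard facts [20], [21].

**(F1)** If a standard Gaussian vector lies in a closed set with probability at least $1/2$, its distance from that set exceeds $t$ with probability at most $e^{-t^2/2}$.

**(F2)** For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

Fix $U$ with $|U|\le\kappa$. By (F2), with probability at least $1/2$, all singular values of $A_U$ lie in $[3/4,5/4]$. By (F1), except with probability $e^{-m(\rho+1)/3200}\le e^{-2\kappa\ell}$, we can write $A_U=A'+D'$, where $A'$ has its singular values in this interval and
$$\|D'\|_F^2\le(\rho+1)/1600 .$$

Let $D_U$ be the part of $D'$ belonging to singular values above $1/4$. Its rank is at most $16\|D'\|_F^2\le(\rho+1)/100$, and $\|D'-D_U\|\le1/4$. Hence $\bar A_U=A'+D'-D_U$ satisfies (9). A union bound over at most $e^{\kappa\ell}$ sets finishes the proof. ∎

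## Appendix B: Proof of Lemma 2

We use three more facts.

**(F3)** For independent random linear functionals $\varphi_t$ and independent uniform signs $\xi_t$, symmetrization and contraction [21] give
$$\mathbb E\sup_{Z\in K}\Bigl|\sum_t\bigl(|\varphi_t(Z)|-\mathbb E|\varphi_t(Z)|\bigr)\Bigr|\le4\,\mathbb E\sup_{Z\in K}\Bigl|\sum_t\xi_t\varphi_t(Z)\Bigr| .$$

**(F4)** For fixed $M$ and standard Gaussian $G$ with $m$ columns, Chevet's inequality [21] gives $\mathbb E\|MG\|\le\|M\|_F+\sqrt m\|M\|$.

**(F5)** The expected spectral norm of a matrix with i.i.d. centered entries is at most an absolute constant times the sum of its expected largest row norm and its expected largest column norm [22].

We first obtain (10) with constant probability, and then raise the probability.

*Constant probability.* Let $g_i^T$ and $g_i'^T$ be the rows of $G$ and $G'$. Let $\mathcal E$ be the event that $\|G\|,\|G'\|\le2\sqrt n$ and that $\|Gx\|_1,\|G'x\|_1\ge n\|x\|/2$ for all $x$. By (F3),
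$$\mathbb E\sup_{\|x\|=1}\bigl|n^{-1}\|Gx\|_1-\sqrt{2/\pi}\bigr|\le4\sqrt{m/n}.$$
With (F2), this gives $\mathbb P(\mathcal E)\ge0.998$ when $c_0$ is small.

Put $\bar\nu(Z)=\mathbb E|g_1^TZg_1'|$ for the diagonal pattern, and $\bar\nu(Z)=n^{-2}\sum_{i,i'}|g_i^TZg'_{i'}|$ for the random pattern. On $\mathcal E$,
$$\tfrac14\|Z\|_F\le\bar\nu(Z)\le4\|Z\|_F. \tag{14}$$
The upper bound is the Cauchy–Schwarz inequality. For the lower bound, let $z_s^T$ be the rows of $Z$. Minkowski's inequality gives
$$\sum_{i,i'}|g_i^TZg'_{i'}|\ge\frac n2\sum_{i'}\|Zg'_{i'}\|\ge\frac n2\Bigl(\sum_s\|G'z_s\|_1^2\Bigr)^{1/2}\ge\frac{n^2}4\|Z\|_F .$$
The same computation with expectations covers the diagonal pattern.

Let $\Xi$ carry independent uniform signs on $\Omega$ and zeros elsewhere. Apply (F3) to the independent beam pairs in the diagonal case. In the random case, apply it to the independent inclusion indicators, conditionally on $G,G'$. Two applications of (F4) then give
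$$\mathbb E\sup_{\|Z\|_*\le1}|\nu(Z)-\bar\nu(Z)|\le\frac4{T_0}\mathbb E\|G^T\Xi G'\|\le\frac4{T_0}\,\mathbb E\bigl(m\|\Xi\|+2\sqrt m\|\Xi\|_F\bigr).$$

We have $\mathbb E\|\Xi\|_F\le\sqrt{T_0}$. In the diagonal case $\|\Xi\|=1$. In the random case, a given row or column has more than $2d$ elements with probability at most $e^{-d/3}$. Hence none does, with probability at least $0.998$, and (F5) gives $\mathbb E\|\Xi\|=O(\sqrt d)$. Since $m\le n$, the last display is $O(\sqrt{m/T_0})$.

Let $\mathcal F$ be the event that $\mathcal E$ holds and that
$$|\nu(Z)-\bar\nu(Z)|\le C_0\sqrt{m/T_0}\,\|Z\|_*\qquad\text{for all }Z. \tag{15}$$
By Markov's inequality, $\mathbb P(\mathcal F)\ge0.996$ for large $C_0$. Consequently, with probability at least $0.99$ over $\Omega$, the row and column bound holds and $\mathbb P(\mathcal F\mid\Omega)\ge1/2$. The diagonal pattern has both properties. Fix such a pattern.

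*Exponential probability.* By (F1), except with probability $e^{-n/12800}$, there is $(\tilde G,\tilde G')\in\mathcal F$ within Frobenius distance $\sqrt n/80$ of $(G,G')$. In particular, $\|\tilde G\|\le2\sqrt n$ and $\|G'\|\le3\sqrt n$. For every pair $(i,i')$,
$$|g_i^TZg'_{i'}-\tilde g_i^TZ\tilde g'_{i'}|\le\|g_i-\tilde g_i\|\,\|Zg'_{i'}\|+\|Z^T\tilde g_i\|\,\|g'_{i'}-\tilde g'_{i'}\| .$$
The row and column bound implies $\sum_{(i,i')\in\Omega}x_ix'_{i'}\le2d\|x\|\|x'\|$. The values of $\nu(Z)$ at $(G,G')$ and $(\tilde G,\tilde G')$ therefore differ by at most
$$\frac{2d}{nd}\cdot\frac{\sqrt n}{80}\cdot5\sqrt n\,\|Z\|_F=\frac18\|Z\|_F .$$
Together with (14) and (15) at $(\tilde G,\tilde G')$, this proves (10). ∎

## Appendix C: Proof of Lemma 3

We first analyze Algorithm 1 on an input $M=AZ+W$, where $Z$ has row support $S$ with $|S|\le k$, and $\|W\|_F\le\delta$.

*One update.* Suppose that $|I|\le160k$ and that the algorithm does not stop. Put $F=\|\tilde R\|_F$. By construction,
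$$F\ge\tau_\rho(R)>10\delta,\qquad\|\tilde R\|\le F/\sqrt{\rho+1}, \tag{16}$$
and $\tilde R=RK$ for a matrix $K$ with $\|K\|\le1$. For any $U$ with $|U|\le\kappa$, (9) and (16) give $\|D_U^T\tilde R\|_F\le F/10$. Hence
$$\sum_{i\in U}s_i=\frac{\|A_U^T\tilde R\|_F^2}{F^2}\le\Bigl(\frac32+\frac1{10}\Bigr)^2\le4. \tag{17}$$

Now take $U=S\cup I$. Up to an error of Frobenius norm at most $\delta$, the columns of $\tilde R$ lie in the range of $A_U$. That range is contained in the sum of the ranges of $\bar A_U$ and $D_U$. Let $\Pi$ project onto the range of $\bar A_U$, and let $\Pi'$ project onto its orthogonal complement within this sum. Since $\operatorname{rank}\Pi'\le(\rho+1)/100$, (16) gives
$$F\le\|\Pi\tilde R\|_F+\|\Pi'\tilde R\|_F+\delta\le\|\Pi\tilde R\|_F+F/5 .$$
It follows that
$$\|A_U^T\tilde R\|_F\ge\tfrac12\|\Pi\tilde R\|_F-F/10\ge0.3F .$$
The scores vanish on $I$, so
$$\sum_{i\in S\setminus I}s_i\ge0.09. \tag{18}$$

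Let $V=\{i:s_i\ge1/(25k)\}$. A subset of $V$ of size $100k+1\le\kappa$ would violate (17), so $|V|\le100k$. By (17), the update adds at most $1$ to the counters in total. By (18), it adds at least $(0.09-0.04)/4=1/80$ to the counters in $S$.

*Termination.* A counter increases only while it is below $1$, and by at most $1$ at a time. The counters in $S$ therefore always sum to less than $2k$. By induction, after $t$ updates we have $|I|\le t$ and $t/80<2k$, so the preceding analysis applies at every update. The algorithm stops within $160k$ updates, with $|I|\le160k$.

At termination, the projection of $AZ$ away from the range of $A_I$ has the form $A_UZ'$, where $U=S\cup I$ and $Z'$ agrees with $Z$ on the rows outside $I$. The stopping rule gives $\tau_\rho(A_UZ')\le11\delta$. The matrix $\bar A_UZ'$ differs from $A_UZ'$ by rank at most $\rho$, and $\bar A_U$ has a left inverse of norm at most $2$. By (5), $\tau_{2\rho}(Z')\le22\delta$, and hence
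$$\tau_{2\rho}(Z_{I^c,:})\le22\delta. \tag{19}$$

*Both sides.* Apply (19) with $Z=XB^T$. Removing $B$ by (9) in the same way gives $\tau_{3\rho}(X_{I^c,:})\le44\delta$. The second run likewise gives $\tau_{3\rho}(X_{:,I'^c})\le44\delta$.

Write $X=X_0+X_1$, where $X_0$ is the restriction of $X$ to $I\times I'$. By (5) and (9),
$$\tau_{6\rho}(X_1)\le88\delta,\qquad\tau_{8\rho}(AX_1B^T)\le\tfrac94\cdot88\delta=198\delta. \tag{20}$$

Let $\mathcal L$ be the linear map $\hat Y\mapsto\hat X$ defined by (7). It does not increase rank, and it multiplies Frobenius norms by at most $4$. By (9), $A_I$ is bounded below by $1/2$ on $\ker D_I$, so at most $\rho$ of its singular values are below $1/2$. Thus $A_I^\#A_I$ differs from the identity by rank at most $\rho$, and the same holds for $B_{I'}$. It follows that $X_0-\mathcal L(AX_0B^T)$ has rank at most $2\rho$.

Finally, with $W=\hat Y-AXB^T$,
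$$X-\hat X=\bigl[X_0-\mathcal L(AX_0B^T)\bigr]+X_1-\mathcal L(AX_1B^T+W).$$
By (5) and (20),
$$\tau_{16\rho}(X-\hat X)\le88\delta+4\cdot199\delta\le900\delta .\qquad∎$$

## References

[1] X. Li, J. Fang, H. Li, and P. Wang, "Millimeter wave channel estimation via exploiting joint sparse and low-rank structures," arXiv:1705.02455, 2017.

[2] S. Rangan, T. S. Rappaport, and E. Erkip, "Millimeter-wave cellular wireless networks: potentials and challenges," *Proc. IEEE*, 2014.

[3] S. Hur, T. Kim, D. J. Love, J. V. Krogmeier, T. A. Thomas, and A. Ghosh, "Millimeter wave beamforming for wireless backhaul and access in small cell networks," *IEEE Trans. Commun.*, 2013.

[4] A. Alkhateeb, O. El Ayach, G. Leus, and R. W. Heath, "Channel estimation and hybrid precoding for millimeter wave cellular systems," *IEEE J. Sel. Topics Signal Process.*, 2014.

[5] M. R. Akdeniz et al., "Millimeter wave channel modeling and cellular capacity evaluation," *IEEE J. Sel. Areas Commun.*, 2014.

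[6] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," arXiv:1506.08159, 2015.

[7] S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, "Jointly low-rank and bisparse recovery: questions and partial answers," arXiv:1902.04731, 2019.

[8] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[9] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[10] E. Richard, G. Obozinski, and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," arXiv:1407.5158, 2014.

[11] A. D. McRae, J. Romberg, and M. A. Davenport, "Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer," arXiv:2111.04652, 2021.

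[12] K. Lee, Y. Wu, and Y. Bresler, "Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization," arXiv:1312.0525, 2013.

[13] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," in *Proc. STOC*, 2012.

[14] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[15] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, 2012.

[16] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, 1981.

[17] M. A. Forbes and V. Guruswami, "Dimension expanders via rank condensers," in *Proc. RANDOM*, 2015.

[18] T. T. Cai and A. Zhang, "ROP: matrix recovery via rank-one projections," *Ann. Statist.*, 2015.

[19] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

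[20] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] Y. Seginer, "The expected norm of random matrices," *Combin. Probab. Comput.*, 2000.
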